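\documentclass[letterpaper]{article}
\usepackage{times,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\epsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Ham}{\operatorname{Ham}}
\newcommand{\sign}{\operatorname{sign}}

\begin{document}
\title{Ranked Proxy Voting on Spatial Issues:\\
Error of Order $\log n/n$ in Every Fixed Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A random sample of $n$ citizens estimates the support for an issue to within about $n^{-1/2}$. Cohensius et al.\ showed that on a line, letting everyone else choose a proxy from the sample reduces the error of the median to about $1/n$. We ask whether such a gain is possible when opinions have many dimensions.

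We study an infinite population in $\R^d$, for fixed $d\ge2$, whose issues are halfspaces. The sampled agents vote. Every other voter only ranks them by agreement on an agenda of at least $n^2$ random issues. The densities of voters and issues are unknown. We assume that they are bounded, have bounded support, and are bounded below on one ball and on the issues that cut it. From the votes and rankings alone, a mechanism with no parameters reproduces, with high probability, the votes of all but an $O(\log n/n)$ fraction of the population on every issue, including issues raised after the rankings were cast. This order is optimal for the worst issue. Classical proxy voting cannot approach it: both issue-independent weights and ballots of bounded length leave a worst-case error of $\Omega(n^{-1/2-1/(2d)})$. The results concern information, and we do not give an efficient algorithm.
\end{abstract}

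\section{Introduction}
In 1967 Tullock proposed a legislature in which each member casts one vote for every citizen who chose her~\cite{tullock}. The hope is that a few people, suitably empowered by the rest, can decide as the whole society would. The natural benchmark is a committee drawn by lot and left unweighted. Such a committee is an opinion poll, and one more digit of accuracy costs a hundred times as many members.

Cohensius, Mannor, Meir, Meirom and Orda~\cite{source} combined the two ideas. They draw $n$ active agents at random and let every other voter follow the nearest one. On a line the effect is dramatic: under mild conditions, the squared error of the median drops from order $1/n$ to order $1/n^2$. With many binary issues their conclusions are mixed. In their theoretical model one agent becomes a dictator, although proxies do well on real data. They leave open what happens in other domains, and whether the agents can be weighted better. Meir, Sandomirskiy and Tennenholtz~\cite{mst} later showed that for unrestricted preferences over many issues, the unweighted committee is worst-case optimal within a broad family of rules. Any substantial gain must therefore come from structure in the preferences.

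The standard form of structure is spatial. Voters are points in $\R^d$, and each issue splits them by a hyperplane. Here the quadratic gain seems likely to fade as $d$ grows, since a typical voter is at distance $n^{-1/d}$ from her nearest agent. We show that it does fade if voters name a few proxies, or if their ballots are turned into weights. It survives in every fixed dimension, up to a logarithm, if voters \emph{rank} the agents and the rankings are used to infer their votes.

The intuition is that the agents can serve as landmarks. A ranking of $n$ landmarks locates a voter much more precisely than the nearest landmark does. The difficulty is that the mechanism knows nothing of the geometry. It sees neither the positions of the agents nor the hyperplanes. Even the distance by which voters rank is an unknown, generally non-Euclidean metric, since it counts disagreements on issues drawn from an unknown distribution. All of these must be recovered at a scale far below the spacing of the sample.

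\subsection{Contribution and Structure}
Our mechanism finds any spatial picture that agrees with the agents' votes and the submitted rankings, and holds the referendum in that picture. Suppose that $d\ge 2$ is fixed, that the densities of voters and issues are regular in the sense of Section~\ref{sec:prelim}, and that voters rank by agreement on at least $n^2$ random issues. Section~\ref{sec:ranked} proves that, with high probability, \emph{every} such picture is correct for all but an $O(\log n/n)$ fraction of the voters on \emph{every} issue. This remains true if the agents are self-selected with bounded bias. It also yields guarantees for Majority, for the median along any direction, and for rules that use rankings of spatial candidates.

Section~\ref{sec:limits} shows that no mechanism does better on the worst issue. It also shows that issue-independent weights and ballots of bounded length each force a worst-case error of $\Omega(n^{-1/2-1/(2d)})$. In high dimension, then, better weights can improve the exponent of a poll only slightly, while ranked ballots double it. Table~\ref{tab:results} lists the bounds.

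\section{Preliminaries}\label{sec:prelim}
Fix $d\ge2$ and $\Lambda\ge1$. The population is a probability density $f$ on $\R^d$. An \emph{issue} is a halfspace $H=\{x:\ip{\phi}{x}\ge t\}$, where $|\phi|=1$. The voters in $H$ vote yes, so its \emph{support} is $f(H)$. Issues are drawn from a density $h$ on pairs $(\phi,t)$. An instance is \emph{regular} if
\begin{itemize}
\item $f\le\Lambda$, $f$ vanishes for $|x|>\Lambda$, and $f\ge1/\Lambda$ for $|x|\le1$;
\item $h\le\Lambda$, $h$ vanishes for $|t|>\Lambda$, and $h\ge1/\Lambda$ for $|t|\le1$.
\end{itemize}
No smoothness, symmetry or single-peakedness is assumed. Unless stated otherwise, positive constants $c,C$ depend only on $d$ and $\Lambda$ and may change from line to line, and $n$ exceeds a threshold that depends only on $d$ and $\Lambda$. We write $\eps=\log n/n$.

\paragraph{Proxies and ballots}
We sample $n$ \emph{agents} i.i.d.\ from $f$ and identify them with their positions. Independently, we sample an \emph{agenda} of $k\ge n^2$ issues i.i.d.\ from $h$. Let $\Ham(x,a)$ be the fraction of agenda issues on which $x$ and $a$ disagree. The \emph{ballot} of a voter $x$ lists the agents in increasing order of $\Ham(x,\cdot)$, with ties broken by index. The proxy of~\cite{source} is the first name on this ballot.

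There may also be finitely many \emph{additional issues}. These are arbitrary halfspaces, which may be chosen after the ballots are cast and do not count in $\Ham$. The agents vote on all issues.

\paragraph{Mechanisms}
A mechanism sees the agents' votes and the fraction of the population that submitted each ballot. It outputs an estimate of the support of each issue.

A \emph{map} of this input assigns a point of $\R^d$ to each agent and to each submitted ballot, and a halfspace to each issue, with no point on a boundary. Every point thus gets a vote on every issue. We require that
\begin{enumerate}
\item each agent's point gets the votes that she actually cast;
\item for each ballot, the Hamming distances over the agenda from its point to the agents' points are nondecreasing along the ballot.
\end{enumerate}
A map always exists: take the true picture, represent each ballot by one voter who submitted it, and shift the boundaries slightly if necessary.

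The \emph{Ranked Proxy mechanism} chooses any map, and casts for each voter the votes of her ballot's point. It need not know $d$. It can use the smallest dimension in which a map exists, since such a map becomes a map in $\R^d$ when dummy coordinates are added.

\paragraph{Evaluation}
The \emph{error} on an issue is the distance between its estimated and true support. As in~\cite{source}, the \emph{loss} is the expected squared error. Without proxies, the loss on $H$ is $f(H)(1-f(H))/n$.

\paragraph{Homogeneous coordinates}
In Section~\ref{sec:ranked} we represent a point $x$ by the vector $(1,x)$ and an issue by $(-t,\phi)$, so that a vote is the sign of an inner product. Fix a simplex inside the open unit ball, use its lifted vertices as the basis $e_0,\dots,e_d$ for points, and use the dual basis for issues. Finally, normalize all vectors to lie on the unit sphere $S^d$. This distorts distances and densities by bounded factors, and we keep the names $f$ and $h$.

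The open unit ball becomes a region $K\subset S^d$ that contains the closed nonnegative orthant $Q$ of the sphere. An issue $\theta$ \emph{crosses} a set if $\theta^\perp$ meets it, and it is a \emph{core issue} if it crosses $K$. We have $f,h\le C$ everywhere, $f\ge c$ on $K$, and $h\ge c$ on core issues. Fix a cap $B$ such that the concentric cap $4B$, of four times the radius, lies in the interior of $Q$.

We represent a map by unit vectors as well. We write $a'$, $\theta'$ and $x'$ for the vectors that it assigns to an agent $a$, an issue $\theta$, and the ballot of a voter $x$. A \emph{change of coordinates} applies an invertible matrix to the map's points and its inverse transpose to the map's issues, and then normalizes. It changes no vote.

\paragraph{Typical samples}
We use two standard facts about a family of sets of VC dimension $v$~\cite{vc,hw,behw}. Let $\beta=(v\log m+\log(1/\delta))/m$. With probability at least $1-\delta$, a sample of $m$ i.i.d.\ points meets every member of measure at least $C\beta$, and estimates the measures of all members to within $C\sqrt\beta$, where $C$ is absolute.

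A \emph{cell} is an intersection of at most five open or closed caps of $S^d$. Cells have VC dimension bounded in terms of $d$. Hence, with probability at least $1-3n^{-3}$, the sample is \emph{typical}:
\begin{itemize}
\item[(T1)] every cell of $f$-measure at least $C\eps$ contains an agent;
\item[(T2)] every cell of $h$-measure at least $C\eps/n$ contains an agenda issue;
\item[(T3)] the fraction of agenda issues in any cell is within $\eps/2$ of its $h$-measure.
\end{itemize}

\section{Ranked Proxies on Binary Issues}\label{sec:ranked}
\begin{theorem}\label{th:main}
Let $d\ge2$, let the instance be regular, and let $k\ge n^2$. With probability at least $1-n^{-2}$, the following holds for every list of additional issues and every map. On each issue, the fraction of voters whose vote is cast incorrectly is at most $C\log n/n$.

In particular, the loss of the Ranked Proxy mechanism on every issue is $O(\log^2n/n^2)$. The same holds if the agents are sampled from any density that is at least $f/\Lambda$.
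\end{theorem}

We first show that the agents' votes determine their positions to within $O(\eps)$, up to a change of coordinates. We then show that a ballot locates its voter equally well. The sampling density of the agents enters only through lower bounds on the probability that a set contains an agent. The last sentence of the theorem therefore needs no separate argument.

\subsection{Locating the agents}
A hyperplane is pinned down by nearby points on its two sides, and a point is pinned down by nearby hyperplanes. On the sphere these are the same statement.

\begin{lemma}\label{lem:pin}
Let $p,p'\in S^d$, and let $U$ be a cap of radius $\rho$ centered at a point of $p^\perp$. Suppose that $Z\subseteq U$ meets every cell inside $U$ of area at least $C_0\eps$. Suppose also that each $z\in Z$ has a unit vector $z'$ with $|z'-z|\le\delta$ and $\ip{p}{z}\ip{p'}{z'}\ge0$. Then $|p'-p|\le C(\delta+\eps)$, where $C$ depends on $d,\rho,C_0$.
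\end{lemma}
\begin{proof}
We may assume that $\delta+\eps$ is small. Write $p'=\alpha p+\beta\zeta$, where $\zeta\perp p$ is a unit vector and $\beta\ge0$. Some $q\in p^\perp\cap\frac12U$ has $|\ip{\zeta}{q}|\ge c$. Choose $z\in Z$ within $c/2$ of $q$ such that $0<|\ip pz|\le C\eps$ and the sign of $\ip pz$ is opposite to that of $\ip\zeta q$. Since
\[
\ip{p'}{z'}=\beta\ip\zeta z+O(\eps+\delta),
\]
the sign condition forces $\beta\le C(\delta+\eps)$. A point $z\in Z$ with $\ip pz\ge\rho/4$ then shows that $\alpha>0$.
\end{proof}

Call an issue \emph{well populated} if, in the original coordinates, its boundary passes through the center of a ball of radius $1/\Lambda$ on which $f\ge1/\Lambda$.

\begin{lemma}\label{lem:spread}
In a typical sample, suppose that $|a'-a|\le\delta$ for all agents $a\in B$. Then $|a'-a|\le C(\delta+\eps)$ for all agents, and $|\theta'-\theta|\le C(\delta+\eps)$ for every issue that crosses $3B$ or is well populated.
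\end{lemma}
\begin{proof}
We apply Lemma~\ref{lem:pin} three times. First, by (T1), the agents in $B$ pin down every issue that crosses $\frac12B$. Next, let $a$ be any agent. As $d\ge2$, some unit vector is orthogonal both to $a$ and to the center of $B$. A cap of fixed radius around this vector consists of issues that cross $\frac12B$. By (T2), the agenda issues in that cap pin down $a$. Finally, the boundary of each issue in the statement passes through the center of a cap of fixed radius on which $f\ge c$. The agents in that cap pin it down.
\end{proof}

It remains to control the agents in $B$. We begin with a statement that has no rate.

\begin{lemma}\label{lem:coarse}
Consider a sequence of typical samples with $n\to\infty$, and a map for each. After changes of coordinates, $\max_{a\in B}|a'-a|\to0$, where the maximum is over agents.
\end{lemma}
\begin{proof}
The agents become dense in $K$, and the agenda becomes dense among the core issues. Every functional that takes both signs on $Q$ is a core issue. There are also core issues that are positive on all of $Q$, and ones that are negative on all of $Q$. Thus any strict sign pattern that a functional gives to finitely many points of $Q$ is eventually given by an agenda issue to all agents in fixed neighborhoods of these points. Below, ``near'' refers to such neighborhoods.

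\emph{Step 1: positive combinations are preserved.}
Let $p_0,\dots,p_d\in Q$ be linearly independent, and let $p\in Q$ be a combination of them with positive coefficients. Take agents $a_0,\dots,a_d,a$ near these points. Eventually, the agenda gives them every sign pattern except $\pm(+,\dots,+,-)$.

A nontrivial linear relation among $a_0',\dots,a_d',a'$ excludes every pattern that agrees with the signs of its nonzero coefficients. So every such relation has no zero coefficient and has one of the two exceptional patterns. Hence $a_0',\dots,a_d'$ are independent, and $a'$ is a positive combination of them.

Choose agents $v_j\to e_j$, and change coordinates so that $v_j'=e_j$. By compactness, $a'$ eventually has positive entries for all agents $a$ in any given compact subset of the interior of $Q$.

\emph{Step 2: the order of ratios is preserved.}
Let $p,q$ be interior points of $Q$ with $p_l/p_m<t<q_l/q_m$. We claim that eventually $a'_l/a'_m<b'_l/b'_m$ for all agents $a$ near $p$ and $b$ near $q$. Otherwise, the vector $r=b'_ma'-a'_mb'$ has $r_m=0$ and $r_l\ge0$.

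For small $\eta>0$ and any choice of signs, the functional
\[
x_l-tx_m+\eta\sum_{j\ne l,m}\pm x_j
\]
is negative at $p$, is positive at $q$ and $e_l$, and has the chosen signs at the points $e_j$, $j\ne l,m$. Choose the signs to agree with those of the $r_j$, and let $\theta$ be an agenda issue with this pattern. The votes of the $v_j$ give $\ip{\theta'}{r}\ge0$, while the votes of $a$ and $b$ give $\ip{\theta'}{r}<0$. This proves the claim.

\emph{Step 3: the map follows a power law.}
For $z\in\R^d$, let $a$ be the agent closest to the direction of $(1,e^{z_1},\dots,e^{z_d})$, and put $\Phi_l(z)=\log(a'_l/a'_0)$. Rescale the axes of the map so that $\Phi(0)=0$, and write $I_l(z,w)=\Phi_l(w)-\Phi_l(z)$. By Step~2, eventually $I_l(z,w)>0$ if $w_l>z_l$, and $I_l(z,w)<I_m(z,w)$ if $w_l-z_l<w_m-z_m$. It follows that
\begin{equation}\label{eq:increments}
w_l-z_l<\tilde w_m-\tilde z_m\quad\Longrightarrow\quad
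I_l(z,w)<I_m(\tilde z,\tilde w)\ \text{ eventually}.
\end{equation}
Indeed, if $l\ne m$, choose $Z,W$ with $Z_l<z_l$, $W_l>w_l$, $Z_m>\tilde z_m$, $W_m<\tilde w_m$ and $W_l-Z_l<W_m-Z_m$. Then
\[
I_l(z,w)<I_l(Z,W)<I_m(Z,W)<I_m(\tilde z,\tilde w).
\]
If $l=m$, compare both sides with an increment of intermediate length in another coordinate.

Let $\lambda=\Phi_1(1,\dots,1)$, which depends on $n$ and is eventually positive. Suppose that $w_l>z_l$. Cut the segment from $z$ to $w$ into $P$ equal parts, and the segment from $0$ to $(1,\dots,1)$ into $R$ equal parts. By~\eqref{eq:increments}, eventually $I_l(z,w)/P<\lambda/R$ if $w_l-z_l<P/R$, and the opposite holds if $w_l-z_l>P/R$. Thus $I_l(z,w)/\lambda\to w_l-z_l$. By additivity, $\Phi(z)/\lambda\to z$ for every $z$.

Step~2 places the ratios of any agent between those at nearby fixed points. Therefore, uniformly on compact subsets of the interior of $Q$,
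\begin{equation}\label{eq:power}
\frac{a'_l}{a'_0}=\Big((1+o(1))\frac{a_l}{a_0}\Big)^{\lambda}.
\end{equation}

\emph{Step 4: the power tends to one.}
Let $M_\lambda(s,t)=((s^\lambda+t^\lambda)/2)^{1/\lambda}$. By~\eqref{eq:power},
\[
\Big(\frac{a_1'+a_2'}{2a_0'}\Big)^{1/\lambda}=(1+o(1))\,M_\lambda\Big(\frac{a_1}{a_0},\frac{a_2}{a_0}\Big).
\]
Work in the chart $x_0=1$, and set all coordinates after $x_2$ to $1$. The point with $(x_1,x_2)=(2,2)$ is the midpoint of those with $(1,3)$ and $(3,1)$. For every $\eta>0$, it is interior to a $d$-simplex each of whose vertices is within $\eta$ of one of these two points.

By Step~1, the left side above, evaluated at an agent tending to the midpoint, lies between its extreme values at agents tending to the vertices. The first value is $2+o(1)$. The others are $(1+O(\eta)+o(1))M_\lambda(1,3)$, uniformly in $\lambda$, because $M_\lambda$ is monotone and homogeneous. Hence $M_\lambda(1,3)\to2=M_1(1,3)$. Since $M_\lambda(1,3)$ is strictly increasing in $\lambda$, we get $\lambda\to1$, and~\eqref{eq:power} completes the proof.
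\end{proof}

We now obtain the rate. If the error were much larger than $\eps$, we could magnify it and see a deformation of space that keeps hyperplanes flat. Every such deformation is a change of coordinates.

\begin{proposition}\label{prop:agents}
In a typical sample, every map has coordinates in which $|a'-a|\le C\eps$ for all agents, and $|\theta'-\theta|\le C\eps$ for every issue that crosses $3B$ or is well populated.
\end{proposition}
\begin{proof}
Let $E^*$ be the infimum of $\max_{a\in B}|a'-a|$ over changes of coordinates. By Lemma~\ref{lem:spread}, it suffices to show $E^*\le C\eps$. If no constant and threshold work, there is a sequence of typical samples and maps with $n\to\infty$ and $E^*/\eps\to\infty$. Lemma~\ref{lem:coarse} gives $E^*\to0$.

Choose coordinates in which the maximum is some $E\le2E^*$, and put $u_a=(a'-a)/E$. By Lemma~\ref{lem:spread}, $|u_a|\le C$ for all agents, and $|\theta'-\theta|\le CE$ for issues that cross $3B$. Also $\ip a{u_a}=O(E)$, since $a$ and $a'$ are unit vectors.

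\emph{Step 1: pairs of agents.}
Fix $r>0$. We claim that, uniformly over agents $a,b\in2B$ with $|a-b|\ge r$ and unit vectors $\theta\perp a,b$,
\begin{equation}\label{eq:pair}
|\ip{\theta}{u_a-u_b}|\le C|a-b|+o(1).
\end{equation}
Fix $\eta>0$ and consider the cell
\[
\{\xi:\ |\xi-\theta|\le\eta,\quad 0<\ip\xi a\le\eps,\quad -\eps\le\ip\xi b<0\}.
\]
It consists of issues that cross $2B$, and its area is at least a constant, depending on $\eta$ and $r$, times $\eps^2$. Since $\eps/n=o(\eps^2)$, it contains an agenda issue $\xi$ by (T2). The map reproduces the votes of $a$ and $b$ on $\xi$, so
\[
0<\ip{\xi'}{a'-b'}\le2\eps+E\ip{\xi}{u_a-u_b}+CE(|a-b|+E).
\]
Dividing by $E$ gives $\ip\theta{u_a-u_b}\ge-C|a-b|-C\eta-o(1)$. As $\eta$ is arbitrary and $\theta$ may be replaced by $-\theta$, this proves~\eqref{eq:pair}.

\emph{Step 2: the error has a continuous limit.}
Fix a small $r>0$. Let $a,b\in B$ be agents with $|a-b|\le r$, and let $\theta\perp a$ be a unit vector. As $d\ge2$, the sphere has a point of $\theta^\perp$ at distance $\sqrt r$ from $a$. Choose an agent $s$ within $r$ of this point.

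The vector $\theta$ is within $C\sqrt r$ of a unit vector orthogonal to $a$ and $s$, and also of one orthogonal to $b$ and $s$. Applying~\eqref{eq:pair} to these two pairs and subtracting gives $|\ip\theta{u_a-u_b}|\le C\sqrt r+o(1)$. The component of $u_a-u_b$ along $a$ is $O(r+E)$. Thus $|u_a-u_b|\le C\sqrt r+o(1)$.

By the Arzel\`a--Ascoli argument, along a subsequence there is a continuous tangent vector field $u$ on $B$ with $\max_{a\in B}|u_a-u(a)|\to0$.

\emph{Step 3: the limit keeps hyperplanes flat.}
Let $\theta$ cross the interior of $B$, and choose agenda issues $\theta_n\to\theta$. The vectors $(\theta_n'-\theta_n)/E$ are bounded. Let $g$ be their limit along a further subsequence.

Take $p\in\theta^\perp$ in the interior of $B$. By (T1), on each side of $\theta_n$ there are agents $a\to p$ with $\ip{\theta_n}{a}=o(E)$. For these agents,
\[
\ip{\theta_n'}{a'}/E\longrightarrow\ip\theta{u(p)}+\ip gp.
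\]
The left side is positive for one sequence of agents and negative for the other. So the limit is zero, and $\ip\theta{u(p)}$ is a linear function of $p$ on $\theta^\perp\cap B$.

\emph{Step 4: the limit is a change of coordinates.}
Extend $u$ homogeneously with degree one. For $p=(1,w)$, define $U(w)\in\R^d$ by $(0,U(w))=u(p)-u_0(p)p$. By Step~3, along every line the components of $U$ orthogonal to the line are affine. We claim that
\begin{equation}\label{eq:projective}
U(w)=b+Mw+\ip{\gamma}{w}w
\end{equation}
for constant vectors $b,\gamma$ and a constant matrix $M$.

Convolution preserves the stated property of $U$, and the fields~\eqref{eq:projective} form a finite-dimensional space. So we may assume that $U$ is smooth. Then $\partial_t^2U$ is parallel to $t$ for every vector $t$. As it is quadratic in $t$, it equals $2\ip{\gamma(w)}{t}t$ for some smooth $\gamma(w)$. Computing $\partial_s\partial_t^2U$ in two ways gives
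\[
2\ip{\partial_s\gamma}{t}\,t=\ip{\partial_t\gamma}{t}\,s+\ip{\partial_t\gamma}{s}\,t .
\]
For linearly independent $s,t$ this gives $2\ip{\partial_s\gamma}{t}=\ip{\partial_t\gamma}{s}$. Exchanging $s$ and $t$ shows that both sides vanish. Hence $\gamma$ is constant, and~\eqref{eq:projective} follows.

The fields~\eqref{eq:projective} are exactly those obtained from linear maps $p\mapsto Ap$. So for some matrix $A$, the vector $u(p)-Ap$ is parallel to $p$ throughout $B$. Changing coordinates by $I-EA$ now reduces $\max_{a\in B}|a'-a|$ to $o(E)$. This contradicts $E\le2E^*$.
\end{proof}

\subsection{Locating the inactive voters}
For $p,q\in S^d$, let $D(p,q)$ be the $h$-measure of the issues that separate them. By (T3), $|\Ham-D|\le\eps$. The function $D$ satisfies the triangle inequality and $D(p,q)\le C|p-q|$. On $3B$ it satisfies $D(p,q)\ge c|p-q|$. If $q$ is a positive combination of $p$ and $r$, then $D(p,r)=D(p,q)+D(q,r)$.

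The next lemma says that any two positions disagree about some pair of landmarks, by an amount proportional to the distance between the positions.

\begin{lemma}\label{lem:landmarks}
There are constants $c_0,\eta>0$ with the following property. For all $x\ne y$ in $S^d$ there are points $a,b\in B$, at distance at least $2\eta$ from $\pm x$, such that
\[
D(x,a)\le D(x,b),\qquad D(y,a)\ge D(y,b)+3c_0|x-y|.
\]
Moreover, $F=D(y,\cdot)-D(x,\cdot)$ changes by at most $c_0|x-y|$ when $a$ or $b$ is moved by at most $\eta$.
\end{lemma}
\begin{proof}
Let $\psi$ be the angle between $x$ and $y$, and let $\Pi$ be a two-dimensional subspace containing them. Choose $a\in\frac12B$ at distance at least $c$ from $\Pi$. Fix a small constant $t>0$. For a unit vector $w\in\Pi$, let $b_w$ be the direction of $a+tw$. It lies in $B$, at distance at least $c/2$ from $\Pi$.

Let $W$ be the set of issues that separate $x$ from $y$. Then $F(p)$ is the measure of the issues in $W$ on which $p$ sides with $x$, minus the measure of those on which $p$ sides with $y$. To estimate areas, represent a uniform issue by a standard Gaussian vector $\theta$. Membership in $W$ depends only on the direction of its projection $\theta_\Pi$, and has probability $\psi/\pi$.

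Suppose that $p$ is at distance at least $c/2$ from $\Pi$ and that $p^*$ is close to $p$. Let $\gamma$ be the coordinate of $\theta$ along the component of $p$ normal to $\Pi$, and let $\theta^-$ consist of the other coordinates. Given $\theta^-$, the values of $\gamma$ for which $\theta$ separates $p$ from $p^*$ form an interval of length at most $C|p-p^*||\theta^-|$. Since $|\theta^-|$ is independent of the direction of $\theta_\Pi$,
\begin{equation}\label{eq:lipschitz}
|F(p)-F(p^*)|\le C|x-y|\,|p-p^*|.
\end{equation}

Now let $w$ lie on the shorter arc from $y$ to $-x$, at angle $\beta\in[\psi,\pi]$ from $x$. Every issue in $W$ puts $w$ on the side of $y$. So $F(a)-F(b_w)$ is twice the measure of the issues in $W$ that separate $a$ from $b_w$, and these are core issues. Define $\gamma$ as above with $p=a$. Given $\theta_\Pi$ with $1\le|\theta_\Pi|\le2$, the separating values of $\gamma$ form an interval of length at least $t|\ip\theta w|$ within a bounded range. Therefore
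\begin{equation}\label{eq:gain}
F(a)-F(b_w)\ge ct\int_{\beta-\psi}^{\beta}\sin\tau\,d\tau .
\end{equation}

By additivity, $D(x,b_{-x})\ge D(x,a)+ct$ and $D(x,b_x)\le D(x,a)-ct$. Suppose that some $w$ on the arc has $D(x,b_w)=D(x,a)$. Since $D(b_w,b_{\pm x})\le Ct|w\mp x|$, the angle $\beta$ is bounded away from $0$ and $\pi$. The integral in~\eqref{eq:gain} is then at least $c\psi$, and we take $b=b_w$.

If there is no such $w$, continuity gives $D(x,b_y)>D(x,a)$. Additivity gives $D(y,a)\ge D(y,b_y)+ct$, so we take $b=b_y$.

In both cases the two inequalities hold for a constant $c_0$. By~\eqref{eq:lipschitz}, a sufficiently small constant $\eta$ gives the remaining assertions.
\end{proof}

We take $\eta$ small enough that the $\eta$-neighborhood of $B$ lies in $2B$.

\begin{proposition}\label{prop:voters}
With probability at least $1-n^{-2}$, the sample is typical and every map, in the coordinates of Proposition~\ref{prop:agents}, satisfies $|x'-x|\le C\eps$ for every voter $x$ whose ballot it contains.
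\end{proposition}
\begin{proof}
We need one more property of the sample, for a large constant $C_1$.
\begin{itemize}
\item[(T4)] For every $x\in S^d$, every point $a\in B$ at distance at least $2\eta$ from $\pm x$, and each choice of sign, some agent $s$ within $\eta$ of $a$ has $\pm(D(x,s)-D(x,a))\in[2\eps,C_1\eps]$.
\end{itemize}
Consider the great circles through $x$ that pass within $c\eta$ of $a$, for a small $c$. Along each of them, within $\eta/2$ of $a$, the function $D(x,\cdot)$ is monotone with slope between two positive constants. It therefore runs through the window corresponding to $[3\eps,(C_1-1)\eps]$, on an arc of length at least $cC_1\eps$. These arcs fill a set of $f$-measure at least $cC_1\eps$, which contains no agent with probability at most $n^{-cC_1}$. Take a union bound over $x$ and $a$ in an $n^{-2}$-net. For large $C_1$, (T4) holds with probability at least $1-n^{-3}$.

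Assume (T1)--(T4), and let $y=x'\ne x$. Take $a,b$ from Lemma~\ref{lem:landmarks}. By (T4), there are agents $a^*,b^*$ within $\eta$ of $a,b$ such that
\[
D(x,a)-D(x,a^*)\in[2\eps,C_1\eps],\qquad D(x,b^*)-D(x,b)\in[2\eps,C_1\eps].
\]
Then $D(x,b^*)\ge D(x,a^*)+4\eps$, so $x$ ranks $a^*$ above $b^*$. Writing $D(y,\cdot)=D(x,\cdot)+F$, Lemma~\ref{lem:landmarks} gives
\begin{equation}\label{eq:violation}
D(y,a^*)-D(y,b^*)\ge c_0|x-y|-2C_1\eps .
\end{equation}

In the map, the Hamming distance from $y$ to $a^*$ is at most that from $y$ to $b^*$. The difference of these two distances involves only issues $\theta$ that separate $a^*$ from $b^*$. Such issues cross $2B$, so $|\theta'-\theta|\le C\eps$. Hence $\sign\ip{\theta'}y=\sign\ip\theta y$ unless $|\ip\theta y|\le C\eps$. By (T3), the exceptions are at most a $C\eps$ fraction of the agenda. Using (T3) again, we obtain $D(y,a^*)-D(y,b^*)\le C\eps$. Together with~\eqref{eq:violation}, this gives $|x-y|\le C\eps$.
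\end{proof}

\subsection{Outcomes}
\begin{proof}[Proof of Theorem~\ref{th:main}]
On the event of Proposition~\ref{prop:voters}, choose coordinates in which every agent and every voter is placed within $C_2\eps$ of her true position. Let $\theta$ be any issue. The map reproduces the agents' votes, so there is no agent in either of the cells
\[
\{x:\ip\theta x<0,\ \ip{\theta'}x>C_2\eps\},\qquad
\{x:\ip\theta x\ge0,\ \ip{\theta'}x<-C_2\eps\}.
\]
By (T1), each has $f$-measure at most $C\eps$. The same bound holds for the slab $|\ip{\theta'}x|\le C_2\eps$, since $f$ is bounded. Every voter outside these three sets has her vote cast correctly. The failure event adds at most $n^{-2}$ to the loss.
\end{proof}

Since additional issues are arbitrary, the theorem applies to other kinds of decisions.

\begin{corollary}\label{cor:rules}
Under the assumptions and on the event of Theorem~\ref{th:main}:
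\begin{enumerate}
\item Majority over the cast votes agrees with the referendum on every issue whose support differs from $1/2$ by more than $C\eps$.
\item Given the order of the agents along any direction, the mechanism can select an agent whose quantile in the population along that direction is within $C\eps$ of $1/2$.
\item Suppose that $m$ candidates occupy distinct unknown points, that voters prefer closer candidates in Euclidean distance, and that the agents rank the candidates. Then the mechanism recovers the rankings of all but a $Cm^2\eps$ fraction of the population.
\end{enumerate}
\end{corollary}
\begin{proof}
Part~1 is immediate. For Part~2, add one issue for each agent, with its boundary passing through her and orthogonal to the given direction. Select the agent whose issue has estimated support closest to $1/2$. By (T1), one of these issues has true support within $C\eps$ of $1/2$, and all estimates are accurate to within $C\eps$. For Part~3, each comparison of two candidates is a halfspace. Add these $\binom m2$ issues and sum the errors.
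\end{proof}

By Part~3, any voting rule returns the outcome of a full election whenever that outcome is unaffected by changing a $Cm^2\eps$ fraction of the rankings.

\subsection{Certified votes}
A voter may object to a mechanism that guesses her vote. There is a variant that never guesses. Consider all maps in $\R^d$ of the agents' votes together with her ballot alone. Call her vote on an issue \emph{forced} if it is the same in all of them. The variant, which knows $d$, casts only forced votes.

\begin{theorem}\label{th:forced}
A forced vote is always the voter's true vote. Under the assumptions and on the event of Theorem~\ref{th:main}, a voter's vote is forced on every well-populated issue whose boundary is more than $C\log n/n$ away from her.
\end{theorem}
\begin{proof}
The true picture is one of the maps considered, which proves the first statement. In each of these maps, Propositions~\ref{prop:agents} and~\ref{prop:voters} give $|\theta'-\theta|+|x'-x|\le C\eps$ in suitable coordinates. So $\ip{\theta'}{x'}$ has the sign of $\ip\theta x$ whenever $|\ip\theta x|>C\eps$.
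\end{proof}

The forced votes give an interval that is certain to contain the true support. Regularity is needed only to make this interval short. Also, the votes cast for a voter do not depend on the ballots of other inactive voters. On the issues covered by the theorem, an honest ballot already casts the vote that she wants.

\section{Limits of Weights and Short Ballots}\label{sec:limits}
In this section we return to ordinary coordinates, and agents are sampled from $f$. We first show that the rate of Theorem~\ref{th:main} is optimal.

\begin{proposition}\label{prop:any}
Fix a regular instance and any deterministic mechanism. With probability tending to $1$, there is an additional issue on which the error is at least $\log n/(5n)$. Moreover, for each $n$ some fixed additional issue has loss at least $1/(16n^2)$.
\end{proposition}
\begin{proof}
Consider the issues $\{x_1\ge t\}$. The quantiles of the agents along this axis are i.i.d.\ uniform. With probability tending to $1$, their largest gap exceeds $\log n/(2n)$. Two thresholds near the ends of this gap give the mechanism the same input, and one of them has the claimed error.

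For the second statement, fix two thresholds whose supports differ by $1/n$. They give the same input with probability $(1-1/n)^n\ge1/4$. In that case the two squared errors sum to at least $1/(2n^2)$.
\end{proof}

Next we bound what any choice of weights can achieve, even for a hand-picked committee. The bound is a form of Alexander's theorem on halfspace discrepancy~\cite{alexander}. We include a short proof for our setting.

\begin{proposition}\label{prop:weights}
Let $f$ be regular. For any $n$ points $s_i$ with $|s_i|\le\Lambda$ and any real weights $w_i$ that sum to one, some issue $H$ satisfies
\[
\Big|f(H)-\sum_{s_i\in H}w_i\Big|\ge c\,n^{-1/2-1/(2d)} .
\]
\end{proposition}
\begin{proof}
Let $\mu=f-\sum_iw_i\delta_{s_i}$. Plancherel's theorem in $t$ and polar coordinates give
\[
J:=\int_{S^{d-1}}\int_{-\Lambda}^{\Lambda}\mu(\{\ip\phi x\ge t\})^2\,dt\,d\phi
=c\int_{\R^d}|\hat\mu(\zeta)|^2|\zeta|^{-d-1}\,d\zeta .
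\]
Divide a fixed cube inside the unit ball into at least $2n$ cubes of side $r\ge cn^{-1/d}$. At least half of them have no $s_i$ in their interior. Let $g$ be the sum of rescaled copies of a fixed nonnegative smooth bump, one in each such cube. Then $\int g\,d\mu\ge c$, and
\[
\int|\hat g(\zeta)|^2|\zeta|^{d+1}d\zeta\le C\|g\|_2\|\nabla^{d+1}g\|_2\le Cr^{-d-1}.
\]
The Cauchy--Schwarz inequality gives $J\ge cr^{d+1}\ge cn^{-1-1/d}$.
\end{proof}

Finally, short ballots lose too much information, however they are processed. The proof uses the classical device of hidden bumps with random signs~\cite{novak}.

\begin{proposition}\label{prop:short}
Fix $q\ge1$, and let $\Lambda$ be large enough in terms of $d$. Suppose that each ballot lists only the voter's $q$ nearest agents. For every mechanism and all large $n$, there is a regular instance on which the loss on the additional issue $\{x_1\ge0\}$ is at least $c\,n^{-1-1/d}$. Here $c$ and the threshold for $n$ also depend on $q$.
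\end{proposition}
\begin{proof}
Let $h$ be uniform on $|t|\le1$, and let $f_0$ be the uniform density on the unit ball. Within this ball, the probability that an issue separates two points is proportional to their Euclidean distance.

Put $r=\kappa n^{-1/d}$ for a small constant $\kappa$. Choose at least $cr^{1-d}$ disjoint axis-parallel cubes $P$ of side $r$, centered on $\{x_1=0\}$, inside the ball of radius $1/2$. For independent uniform signs $\sigma_P$, let
\[
f=f_0\Big(1+\tfrac12\sign(x_1)\sum_P\sigma_P\mathbf 1_P\Big).
\]
The support of the issue is $\frac12+c'r^d\sum_P\sigma_P$ for a constant $c'>0$. The mass of each cube does not depend on the signs.

Call a cube \emph{hidden} if it contains no agent and all its voters submit the same ballot. Let $z$ be the center of a cube. For a large constant $L$, at least $q+1$ agents lie within $Ln^{-1/d}$ of $z$ with probability at least $3/4$. The expected number of pairs of agents in this ball whose distances from $z$ differ by at most $3\sqrt d\,r$ is $O(L^{2d-1}\kappa)$. The expected number of agents in the cube is $O(\kappa^d)$.

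Choose $\kappa$ small. With probability at least $1/2$, the cube is empty and the $q+1$ smallest distances from $z$ are separated by more than $3\sqrt d\,r$. If (T3) also holds, the cube is hidden, because $\eps=o(r)$. So each cube is hidden with probability at least $1/3$.

Condition on the agents, the agenda, and the signs of the cubes that are not hidden. This determines the mechanism's input. The remaining signs are still independent and uniform, because they do not affect the likelihood of the sample. The expected conditional variance of the support is therefore at least $cr^{2d}r^{1-d}=cr^{d+1}$. This bounds the average loss from below, so some choice of signs has at least this loss.
\end{proof}

\section{Discussion and Related Work}
\begin{table}[t]
\centering
\begin{tabular}{l|c|l}
\hline
Mechanism & Worst-case error & Source\\
\hline\hline
No proxies & $\Theta(n^{-1/2})$ & standard\\
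Any issue-independent weights & $\Omega(n^{-1/2-1/(2d)})$ & Prop.~\ref{prop:weights}\\
Any use of ballots of fixed length & $\Omega(n^{-1/2-1/(2d)})$ & Prop.~\ref{prop:short}\\
\hline
Ranked Proxy & $O(\log n/n)$ & Thm.~\ref{th:main}\\
Any deterministic mechanism & $\Omega(\log n/n)$ & Prop.~\ref{prop:any}\\
\hline
\end{tabular}
\caption{Root mean square error on the worst issue, over regular instances in fixed dimension $d\ge2$ with $k\ge n^2$. The issue may be chosen after the ballots are cast.\label{tab:results}}
\end{table}

Table~\ref{tab:results} separates two questions that coincide on a line: how much the population can convey through a small committee, and how much of this can be expressed by weights. In our setting, accuracy $\delta$ on all issues takes on the order of $\delta^{-1}\log(1/\delta)$ agents with ranked ballots. With weights it takes at least of order $\delta^{-2d/(d+1)}$ agents.

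The sampling model and the goal of a quadratic gain come from Cohensius et al.~\cite{source}. Their binary model has conditionally independent issues and is not covered by our theorem. Meir et al.~\cite{mst} obtain exponential gains for a fixed number of i.i.d.\ issues, as well as the negative result for unrestricted profiles mentioned earlier. Abramowitz and Mattei~\cite{am} let voters adjust the weights issue by issue, while our voters act only once. Anshelevich et al.~\cite{afvx} place proxies on a line, and Amanatidis et al.~\cite{aflmp} study proxies for voters with incomplete ballots. In numerical integration, Leluc et al.~\cite{leluc} use nearest-neighbor weights to reach error $n^{-1/2-s/d}$ for $s$-H\"older functions. We know of no earlier guarantee for a sampled committee on multidimensional spatial issues whose exponent stays above $1/2$ by a fixed amount as $d$ grows.

Fitting points and hyperplanes to a table of votes is the problem of nonparametric roll-call scaling~\cite{poole}. Goaoc et al.~\cite{goaoc} prove a qualitative projective rigidity theorem for planar order types, which is related to Lemma~\ref{lem:coarse}. The comparison of increments in that lemma is an idea from conjoint measurement~\cite{lt}.

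Recovery of points from comparisons of \emph{Euclidean} distances is studied in~\cite{kvl,ac,ej,abk}, and our use of compactness follows Arias-Castro~\cite{ac}. Massimino and Davenport~\cite{md} locate one individual from comparisons between known Euclidean landmarks. In our problem the landmarks and the metric are both unknown, and it is the agents' votes that reveal them. Forced votes are analogous to necessary winners~\cite{kl} and to perfect selective classification~\cite{ew}.

\paragraph{Limitations}
Our constants come from a compactness argument and are not explicit, so the theorem says nothing about a particular small committee. A map can be found by a decision procedure for polynomial inequalities, but we prove no polynomial running time. For a single fixed issue, our bounds on the loss differ by a factor of $\log^2n$.

We also assume that votes are exactly spatial. Exact rankings are less essential. Suppose that voters may misorder agents whose Hamming distances differ by at most $\tau$, and that maps are allowed the same slack. Then the proof of Proposition~\ref{prop:voters}, with $\eps+\tau$ in place of $\eps$, gives error $O(\eps+\tau)$. Noise in the agents' votes would need new arguments.

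\paragraph{Strategic behavior}
Theorem~\ref{th:main} tolerates biased participation, and Theorem~\ref{th:forced} limits what an inactive voter can gain from a false ballot. We do not analyze active agents who misreport, a problem studied on the line by Bielous and Meir~\cite{bm}. A single false vote can leave the input with no map in $\R^d$. Whether the rate $\log n/n$ survives a small fraction of such agents is open.

\end{document}
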